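# Statistical and computational barriers in noisy itemset mining: the role of closed itemsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-coverage sequencing reveals a small random part of the mutations carried by each cell. Recovering the rest is an instance of noisy itemset mining: an $m\times n$ binary matrix must be reconstructed after each of its ones has been kept with probability $\rho$. Benfatti asked whether the obstacles met in this task are statistical or computational.

In this work we study the question for all hereditary *tileable* families of matrices. Their members are unions of possibly overlapping all-ones rectangles, with each row and column in subpolynomially many of them. Let $d=\rho mn/(m+n)\ge4$ and fix $\eta>0$. Exhaustive search recovers all but a fraction $O(d^{-1+\eta})$ of the entries, and the exponent $-1$ is optimal except for degenerate families. We prove that polynomial time reaches the same error whenever the noiseless matrices have polynomially many closed itemsets. For every other such family, polynomial time reaches $O(d^{-1/2+\eta})$; under the planted coloring conjecture, it cannot beat order $d^{-1/2}$.

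For tumors, a bounded number of recurrences of each mutation does not change the optimal exponent. Under the same conjecture, allowing one loss per mutation essentially squares the coverage needed by efficient algorithms.

# Chapter 1. Introduction

This Chapter presents the question (Section 1.1) and our answer (Section 1.2). Section 1.3 places them in the literature on tumors, and Section 1.4 describes the remaining Chapters.

## 1.1 Introduction to the task

Suppose that $m$ tumor cells are sequenced and $n$ mutations are found. At low coverage a detected mutation is almost surely present, while an undetected one may be present as well. SBMClone [2] treats such data with a general block model. Benfatti [1] proposed to read cells as transactions and mutations as items, and showed that clones correspond to certain closed itemsets of the noiseless matrix.

Two questions in [1] motivate this work. The first is whether an algorithm can profit from the absence of false positives. The second, examined experimentally in Section 5.7 of [1], is whether reconstruction fails for lack of information or for lack of computing power.

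We consider both for arbitrary algorithms and for a wide range of data models. The answer depends on a quantity from noiseless itemset mining: the number of closed itemsets.

## 1.2 Data model and main results

The ground truth is a matrix $X=[x_{ij}]\in\{0,1\}^{m\times n}$. We observe the matrix $D$ obtained from $X$ by *destructive noise* of strength $p$: each one independently survives with probability $\rho=1-p$, and zeros stay zeros. We put
$$N=m+n,\qquad d=\frac{\rho mn}{N},\qquad \mu=\frac N\rho=\frac{mn}{d},\qquad \ell=\lceil\log_2d\rceil .$$
The *coverage* $d$ is within a factor two of $\rho\min(m,n)$. We always assume $d\ge4$, so that $\ell\ge2$. The coverage may stay constant as the matrix grows.

We identify a binary matrix with the set of its ones. We write $\|P\|=\sum_{ij}|P_{ij}|$ and $\langle P,G\rangle=\sum_{ij}P_{ij}G_{ij}$, and $J$ is the all-ones matrix. The letters $C,C_1,C_2$ denote absolute constants, each at least one.

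**Definition 1.2.1** (Load). A *tile* of $X$ is a rectangle $A\times B\subseteq X$. The *load* of $X$ is the least $\lambda\ge1$ such that $X$ is a union of tiles, with each row and each column in at most $\lambda$ of them.

Equivalently, each transaction is a union of at most $\lambda$ base itemsets, and each item lies in at most $\lambda$ base itemsets. Their number and sizes are unrestricted.

**Definition 1.2.2** (Breadth). A *co-matching* of size $s$ consists of rows $i_1,\dots,i_s$ and columns $j_1,\dots,j_s$ such that $x_{i_aj_b}=0$ exactly when $a=b$. The *breadth* of $X$ is the largest size of a co-matching.

**Definition 1.2.3** (Tileable family). A family $\mathcal F$ of binary matrices is *hereditary* if it is closed under permuting, deleting and duplicating rows and columns. It is *tileable* if its matrices with at most $s$ rows and $s$ columns have load $s^{o(1)}$.

An algorithm receives $D$ and the rational number $\rho$, and returns a binary matrix $\hat X$. It *has error* $\varepsilon(d)$ on $\mathcal F$ if $\|\hat X-X\|\le\varepsilon(d)\,mn$ with probability tending to one as $N\to\infty$, uniformly over $X\in\mathcal F$ and $\rho$.

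**Theorem 1.2.1** (Dichotomy). *Let $\mathcal F$ be hereditary and tileable, and let $\eta>0$.*

1. *Exhaustive search has error $O(d^{-1+\eta})$. If $\mathcal F$ contains a $2\times2$ matrix with an odd number of ones, then the error of every algorithm is at least $1/(160d)$.*
2. *If the number of closed itemsets of the matrices in $\mathcal F$ is bounded by a polynomial in $N$, then a polynomial-time algorithm has error $O(d^{-1+\eta})$.*
3. *Otherwise, a polynomial-time algorithm has error $O(d^{-1/2+\eta})$. Assuming the planted coloring conjecture (Conjecture 5.2.1), the error of every polynomial-time algorithm is $\Omega(d^{-1/2})$.*

*The algorithms and the implied constants may depend on $\mathcal F$ and $\eta$.*

The main step is the following unconditional result.

**Theorem 1.2.2.** *Suppose that $\|X-X^*\|\le2\mu$ for a binary matrix $X^*$ of breadth at most $t$ and load at most $\lambda$, where $t,\lambda$ are positive integers. Given $D,\rho,t,\lambda$, a deterministic algorithm running in time $N^{O(t)}$ returns $\hat X$ such that, with probability $1-O(N^{-2})$,*
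$$\frac{\|\hat X-X\|}{mn}\le C\,\frac{t^2\lambda^4\ell^7}{d}.$$

No separation between clones, minimum clone size or randomness of $X$ is assumed. Section 4.5 shows that, for Theorem 1.2.1, it suffices to know $\rho$ within a factor two.

## 1.3 Related work

Many methods for single-cell data look for a *perfect phylogeny*, in which each mutation is gained once and never lost. Fitting one with the fewest flips is NP-hard [3], although exact solvers keep improving [4]. Objectives of this kind can also be inconsistent for the exact tree [5]. Other methods allow losses, either a bounded number per mutation [6] or only those supported by copy-number data [7]. Our loss function counts wrong genotype entries, and we do not try to recover the exact tree.

## 1.4 Outline

Chapter 2 relates breadth and load to itemsets and phylogenies. Chapter 3 reviews the closest guarantees and the ideas we borrow. Chapter 4 develops the algorithms and proves Theorem 1.2.2. Chapter 5 contains the lower bounds and completes the proof of Theorem 1.2.1, and Chapter 6 discusses what remains open.

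# Chapter 2. Closed itemsets, tiles and clones

Here we collect the facts about noiseless matrices that we need. Section 2.1 concerns breadth and Section 2.2 tileable families. Section 2.3 translates entrywise error back to clones and itemsets.

## 2.1 Breadth and closed itemsets

For a set $S$ of rows, let $X(S)$ be the set of columns that equal one on all of $S$, with $X(\emptyset)=[n]$. The sets $X(S)$ are the *closed itemsets* of $X$. The next statement is known from formal concept analysis, where co-matchings are called contranominal scales [8].

**Proposition 2.1.1.** *Let $X$ have breadth $b$. Every set $A$ of rows has a subset $S$ with $|S|\le b$ and $X(S)=X(A)$. The number of closed itemsets lies between $2^b$ and $(m+1)^b$.*

*Proof.* Take a minimal $S\subseteq A$ with $X(S)=X(A)$. For each $i\in S$, some column is zero at $i$ and one on $S\setminus\{i\}$. These rows and columns form a co-matching, so $|S|\le b$. This also gives the upper bound. For the lower bound, distinct subsets of the rows of a co-matching give distinct closed itemsets. □

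Thus a hereditary family has polynomially many closed itemsets exactly when its breadth is bounded. The following consequence drives our algorithm: few zeros in a rectangle cannot be spread over many rows.

**Corollary 2.1.1.1.** *Let $X$ have breadth at most $t$. If each column of $B$ has at most $h$ zeros in the rows $A$, then the zeros of $A\times B$ lie in at most $th$ rows.*

*Proof.* Transposition preserves breadth. Hence there is $S\subseteq B$ with $|S|\le t$ such that every row with a zero in $B$ has a zero in $S$. □

## 2.2 Tileable families

In a *$k$-event phylogeny*, the cells are the leaves of a rooted tree whose root has no mutations, and each mutation is gained or lost on at most $k$ edges in total.

**Proposition 2.2.1.** *For fixed $k,h,\lambda$, the following families are hereditary and tileable.*

1. *The $k$-event phylogenies whose losses all occur on a set of at most $h$ edges. Their breadth is at most $2^k(h+1)$.*
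2. *The phylogenies in which each mutation is gained at most once and lost at most once. Their breadth is unbounded.*
3. *All matrices of load at most $\lambda$. Their breadth is at most $4^\lambda$.*
4. *The incidence matrices of points and axis-parallel boxes in $\mathbb R^k$. Their breadth is at most $2k$.*

*Proof.* Each family is closed under the required operations.

List the cells of a $k$-event phylogeny in depth-first order. Each column is a union of at most $k$ intervals, hence of $O(k\log N)$ dyadic intervals. Pair each dyadic interval with the columns that use it. These tiles show that the load is $O(k\log N)$. Products of dyadic intervals similarly give load $O(\log N)^k$ for boxes.

In case 1, remove the $h$ edges. In each resulting subtree, every column is a union of at most $k$ clades. Suppose that one subtree contains $s$ rows of a co-matching, and prune it to these leaves. Walk down from its root, always entering the child with the most leaves. If the nodes passed have $c_1,c_2,\dots$ children, then
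$$s\le\prod_uc_u\le2^{\sum_u(c_u-1)}.$$
The column that misses only the final leaf needs a clade in each of the $\sum_u(c_u-1)$ subtrees hanging off the walk. Hence $s\le2^k$.

In case 2, let all mutations be gained on a trunk that then splits into $s$ branches, and let branch $a$ lose mutation $a$. This gives a co-matching of size $s$.

Case 3 is a weak form of the set-pairs inequality of Bollobás [9]. Select each tile independently with probability $1/2$. For a co-matching, consider the event that all tiles of row $i_a$ and no tile of column $j_a$ are selected. These events are disjoint, and each has probability at least $4^{-\lambda}$.

In case 4, among more than $2k$ points one lies in the bounding box of the others. □

The load in a tileable family may grow with the dimensions. After a small perturbation, it depends only on the coverage.

**Lemma 2.2.2.** *Let $\mathcal F$ be hereditary and tileable. There is $c=c(\mathcal F)$ such that, for all $X\in\mathcal F$ and $d\ge4$, some $X^*\in\mathcal F$ with $\|X-X^*\|\le2mn/d$ has at most $d^c$ distinct rows and at most $d^c$ distinct columns. In particular, $X^*$ has load $d^{o(1)}$.*

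*Proof.* An $s\times s$ matrix of load at most $\lambda$ uses at most $\lambda s$ non-empty tiles. It is determined by listing the tiles of each row and column, so there are at most $(\lambda s+1)^{2\lambda s}$ such matrices. For $\lambda=s^{o(1)}$ this is eventually less than $2^{s^2}$. Hence $\mathcal F$ omits some $v\times v$ matrix. By heredity, the rows of any member form a set system of VC dimension less than $v$, and so do its columns.

Haussler's packing theorem [10] states that a system of subsets of $[n]$, of VC dimension at most $v$ and with pairwise Hamming distances at least $\delta n$, has at most $e(v+1)(2e/\delta)^v$ members. Take a maximal set of rows at pairwise distance at least $n/d$, and replace every row by a nearest one from this set. Then treat the columns in the same way, at distance $m/d$. Each step changes at most $mn/d$ entries and stays in $\mathcal F$, and the second does not increase the number of distinct rows. Finally, duplicating rows and columns does not increase the load. □

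## 2.3 Recovering clones and itemsets

Suppose that $\|\hat X-X\|\le\varepsilon mn$, and let $\delta>0$. All but $\varepsilon m/\delta$ cells have at most $\delta n$ wrong entries. If distinct clones differ in more than $4\delta n$ mutations, two such cells belong to the same clone exactly when their estimated rows differ in at most $2\delta n$ entries.

Similarly, all but $\varepsilon n/\delta$ items have at most $\delta m$ wrong entries. Every itemset $x$ made of such items has its frequency estimated within $\delta|x|$.

# Chapter 3. Previous works

Sections 3.1 to 3.3 describe three groups of results close to ours. Section 3.4 compares them with this work.

## 3.1 Error-tolerant itemsets and tilings

Error-tolerant and approximate frequent itemsets [11, 12] allow some zeros inside a tile. Sun and Nobel [13] proved that a single planted tile can be recovered at a fixed noise level. Neumann [14] gave an efficient algorithm for bipartite block models with small clusters, under separation conditions. Tilings were introduced in [15], and greedy covers that charge a tile for its rows and columns were studied in [16].

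## 3.2 Low-rank matrices and block models

Hsieh, Natarajan and Dhillon [17] studied completion from a sample of the ones, under a bound on the nuclear norm. On matrices with a constant density of ones, the guarantee for their shifted estimator is of order at least $d^{-1/2}$.

For dense graphs with $n$ vertices and $k\le\sqrt n$ blocks, the optimal mean squared error is of order $(\log k)/n$ [18], while spectral methods give $k/n$ [19]. Luo and Gao [20] showed that low-degree polynomials cannot substantially improve the latter. The number of blocks in our families is unbounded. Even if $k$ blocks approximate $X$ within $1/k$, balancing this against a spectral error $k/d$ gives only $d^{-1/2}$.

## 3.3 Nested matrices

Nearly optimal polynomial-time estimators are known for noisy sorting [21], and for level sets of permuted bi-isotonic matrices [22]. These are the closest positive results. Their noise models differ from ours, and the binary matrices involved have nested rows, which is the case of breadth one.

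## 3.4 General considerations

The results above give either a general method with a square-root loss or an optimal method for one ordered structure. To our knowledge, no criterion was known for when the loss can be avoided.

Several of our ingredients have earlier sources. Using a rough estimate to confine the noise, and then repeating, is the strategy of [21, 22]. Grothendieck's inequality was applied to sparse random graphs in [23]. Doubling weights to limit multiplicities follows [24], and the hold-out test of Section 5.2 follows [25]. The new steps are Propositions 4.2.1 and 4.3.1, which use breadth to confine the noise without any order or tree.

# Chapter 4. Proposed algorithms

Our algorithm alternates two steps. The first covers the current estimate by a list of rectangles, called a frame (Sections 4.1 and 4.2). The second fits a new estimate through a score adapted to the frame (Section 4.3). Section 4.4 combines them, and Section 4.5 treats exhaustive search and unknown noise strength.

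The idea is as follows. Outside the frame there are few ones, and since zeros produce no reads, there is little noise. Inside the frame there is much noise. However, the zeros there lie in small rectangles by Corollary 2.1.1.1, so only small rectangles need to be tested. Up to factors in $t,\lambda,\ell$, one round turns an error $E$ into $\sqrt{E\mu}$.

Throughout this Chapter, $X^*$ is a fixed binary matrix of load at most $\lambda$ with $\|X-X^*\|\le2\mu$. The bound $t$ on its breadth is assumed only where stated.

## 4.1 Frames

**Definition 4.1.1** (Frame). For $\omega\ge1$, an *$\omega$-frame* is a possibly empty sequence of rectangles $Q_q=A_q\times B_q$, $1\le q\le r$, such that
$$|A_q|\ge\frac md,\qquad|B_q|\ge\frac nd,\qquad\sum_q\Big(\frac{|A_q|}m+\frac{|B_q|}n\Big)\le\omega .$$
It is *$z$-accurate* if $\sum_q|Q_q\setminus X^*|\le z$ and $|X^*\setminus\bigcup_qQ_q|\le z$.

The size conditions cost little, because a rectangle violating one of them satisfies
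$$|A||B|\le\mu\Big(\frac{|A|}m+\frac{|B|}n\Big).\tag{4.1}$$

**Lemma 4.1.1.** *There are at most $(ed)^{\omega N}$ different $\omega$-frames.*

*Proof.* We have $r\le\omega d$ and $\sum_q(|A_q|+|B_q|)\le\omega N$. A frame is therefore encoded by a binary $\lfloor\omega d\rfloor\times N$ array with at most $\omega N$ ones. Give weight $d^{-k}$ to an array with $k$ ones. All arrays together weigh at most $(1+1/d)^{\omega dN}\le e^{\omega N}$, and each encoding weighs at least $d^{-\omega N}$. □

## 4.2 Covering an estimate

Let $M$ be a binary estimate and $E$ a bound on its error. A *candidate* is a triple $(S,A,B)$, where $S$ is a set of at most $t$ rows, $A$ is a non-empty set of rows, and $\emptyset\ne B\subseteq M(S)$. Given positive row weights $w_i$, its *price* is
$$\pi(S,A,B)=\frac{\sum_{i\in A}w_i}{\sum_{i\in[m]}w_i}+\frac{|B|}n+\frac{|(A\times M(S))\setminus M|}{tE}.$$
Put $\Lambda=12\lambda\ell^2$.

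```
Algorithm 1: COVER
Input: Binary matrix M, error bound E.
Output: List of rectangles.
1  w_i ← 1 for every row i;  L ← empty list;
2  while more than 8tλE ones of M are not covered by L do
3      pick the candidate (S,A,B) maximizing
           (uncovered ones of M in A×B) / π(S,A,B);
4      append A×B to L;  double w_i for every i in A;
5  delete from all rectangles each row lying in more than 3Λ of them;
6  discard the rectangles with |A| < m/d or |B| < n/d;
7  return L;
```

For fixed $S$, the price is a sum of positive weights of the rows in $A$ and the columns in $B$. Line 3 is then a densest subgraph problem with vertex weights, which minimum cuts solve exactly in polynomial time [26]. There are at most $(m+1)^t$ choices of $S$. Every iteration covers a new entry, so there are at most $mn$ iterations. The running time is thus $N^{O(t)}$.

**Proposition 4.2.1.** *Let $X^*$ have breadth at most $t$, let $E\ge\mu$, and let $\|M-X^*\|\le E$. Then Algorithm 1 returns a $2t\omega E$-accurate $\omega$-frame, where $\omega=4\Lambda=48\lambda\ell^2$.*

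*Proof.* We first show that, for any weights, there are candidates of total price at most $4\lambda\ell$ covering all but $4t\lambda E$ ones of $M$.

Let $e_i$ be the number of entries of row $i$ in which $M$ and $X^*$ differ. Put row $i$ in class $0$ if $e_i\le E/m$, and in class $a\ge1$ if $2^{a-1}E/m<e_i\le2^aE/m$. Since $2^\ell E/m\ge n$, there are at most $\ell+1$ classes. Any two rows $i,i'$ of one class satisfy $e_{i'}\le2e_i+E/m$.

Fix a tiling of $X^*$ of load at most $\lambda$. Consider a tile $A^*\times B^*$ and a class that meets $A^*$, and let $A$ be their common rows. Proposition 2.1.1 gives $S\subseteq A$ with $|S|\le t$ and $X^*(S)=X^*(A)\supseteq B^*$. Set $B=B^*\cap M(S)$, and keep the candidate $(S,A,B)$ unless $B$ is empty. For each $i\in A$,
$$|M(S)\,\triangle\,X^*(S)|\le\sum_{i'\in S}e_{i'}\le t\,(2e_i+E/m).$$
The same quantity bounds $|B^*\setminus B|$. Row $i$ of $X^*$ equals one on $X^*(S)$, so row $i$ of $M$ has at most $t(3e_i+E/m)$ zeros in $M(S)$.

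Each row lies in at most $\lambda$ of the sets $A$, and each column in at most $\lambda(\ell+1)$ of the sets $B$. The total price is therefore at most
$$\lambda+\lambda(\ell+1)+4\lambda\le4\lambda\ell .$$
The candidates miss at most $\sum_i\lambda t(2e_i+E/m)\le3t\lambda E$ ones of $X^*$, hence at most $4t\lambda E$ ones of $M$. This proves the claim.

Now consider an iteration that starts with $u>8t\lambda E$ uncovered ones. The candidates above cover at least $u/2$ of them, so the chosen candidate has ratio at least $u/(8\lambda\ell)$. Its price $\pi$ is thus at most $8\lambda\ell$, and it leaves at most $u\,e^{-\pi/(8\lambda\ell)}$ uncovered ones. Initially $u\le mn$, and before the last iteration $u>mn/d$. The prices paid therefore sum to at most
$$8\lambda\ell\ln d+8\lambda\ell\le\Lambda .$$

Each iteration multiplies the total weight by at most $e^\pi$, so the final total is at most $me^\Lambda$. A row deleted in line 5 has weight more than $8^\Lambda$. Hence at most $m(e/8)^\Lambda\le m/d$ rows are deleted. After line 5 we have $\sum|A|/m\le3\Lambda$ and $\sum|B|/n\le\Lambda$, so the output is an $\omega$-frame.

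It remains to check accuracy. Line 5 uncovers at most $\mu$ entries, and line 6 at most $\omega\mu$ by (4.1). The number of uncovered ones of $X^*$ is thus at most
$$8t\lambda E+E+\mu+\omega\mu\le2t\omega E .$$
The third term of the price gives $\sum_q|Q_q\setminus M|\le t\Lambda E$. Each entry of $M\setminus X^*$ lies in at most $3\Lambda$ rectangles, so
$$\sum_q|Q_q\setminus X^*|\le t\Lambda E+3\Lambda E\le t\omega E.\qquad\square$$

## 4.3 Discrepancy of a matrix

### 4.3.1 Definition and basic property

Fix an $\omega$-frame and a number $z\ge\omega\ell\mu$. For $q\ge1$ let $R_q=Q_q\setminus(Q_1\cup\dots\cup Q_{q-1})$, and let $R_0$ be the set of entries outside the frame. The regions $R_0,\dots,R_r$ partition the entries. Put $A_0=[m]$, $B_0=[n]$ and $h_{qa}=2^{-a}|A_q|$.

**Definition 4.3.1** (Tests and discrepancy). Take Euclidean vectors $u_{qi}$ and $v_{qj}$ of length at most one, for $0\le q\le r$, $i\in A_q$ and $j\in B_q$. They define the matrix $G$ with $G_{ij}=u_{qi}\cdot v_{qj}$ for $(i,j)\in R_q$.

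We call $G$ a *test of type $*$* if all vectors with $q\ge1$ vanish. We call it a *test of type* $a\in\{0,\dots,\ell\}$ if all vectors with $q=0$ vanish and
$$\sum_{i\in A_q}|u_{qi}|^2\le t\,h_{qa}\quad\text{for all }q\ge1,\qquad\sum_{q\ge1}h_{qa}\sum_{j\in B_q}|v_{qj}|^2\le2z.\tag{4.2}$$
The *discrepancy* of a real matrix $P$ is
$$\Delta(P)=|\langle P,J\rangle|+2(\lambda+1)\sum_{a\in\{*,0,\dots,\ell\}}\ \max_{G\text{ of type }a}\langle P,G\rangle .$$

Each type is closed under negation, so $\Delta$ is a seminorm. Tests have entries in $[-1,1]$, so $\Delta(P)\le C\lambda\ell\|P\|$. The next result gives a converse for differences with $X^*$.

**Proposition 4.3.1.** *Suppose that the frame is $z$-accurate, and that either it is empty or $X^*$ has breadth at most $t$. Then, for every $Z\in[0,1]^{m\times n}$,*
$$\|Z-X^*\|\le\Delta(Z-X^*).$$

*Proof.* We combine one test of each type into a matrix that equals one on the zeros of $X^*$ and is non-positive on its ones.

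For $q\ge1$, partition $B_q$ into sets $B_{q0},\dots,B_{q\ell}$. A column goes to $B_{qa}$ for the largest $a\le\ell$ such that it has at most $h_{qa}$ zeros of $X^*$ in $A_q$. Let $A_{qa}$ be the set of rows of $A_q$ with a zero in $B_{qa}$. Corollary 2.1.1.1 gives $|A_{qa}|\le t\,h_{qa}$.

For $a<\ell$, each column of $B_{qa}$ has more than $h_{qa}/2$ zeros in $A_q$, so accuracy gives $\sum_qh_{qa}|B_{qa}|\le2z$. For $a=\ell$ this sum is at most $\sum_q|A_q||B_q|/d\le\omega\mu\le z$.

Let $F_*=R_0$ and $F_a=\bigcup_{q\ge1}R_q\cap(A_{qa}\times B_{qa})$. These sets are disjoint, and their union $F$ contains every zero of $X^*$.

Fix a tiling of $X^*$ of load at most $\lambda$. Let $\alpha_i$ and $\beta_j$ be the indicator vectors of the tiles that contain row $i$ and column $j$. Then $1-\alpha_i\cdot\beta_j$ equals one on the zeros of $X^*$ and is non-positive on its ones. For type $a$, choose
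$$u_{qi}=\frac{(1,\alpha_i)}{\sqrt{\lambda+1}}\quad(i\in A_{qa}),\qquad v_{qj}=\frac{(1,-\beta_j)}{\sqrt{\lambda+1}}\quad(j\in B_{qa}),$$
and let all other vectors vanish. The bounds above give (4.2). For type $*$, use the same formulas for all $u_{0i}$ and $v_{0j}$.

Let $K$ be $\lambda+1$ times the sum of these tests. It equals $1-\alpha_i\cdot\beta_j$ on $F$ and zero elsewhere. The matrix $P=Z-X^*$ is non-negative on the zeros of $X^*$ and non-positive on its ones. Therefore
$$\|P\|=2\sum_{(i,j)\notin X^*}P_{ij}-\langle P,J\rangle\le2\langle P,K\rangle+|\langle P,J\rangle|\le\Delta(P).\qquad\square$$

### 4.3.2 Discrepancy of the noise

Let $W=D/\rho-X$. Its entries are independent and centered, are at most $1/\rho$ in absolute value, and have variance at most $x_{ij}/\rho$. For a fixed $G$ with entries in $[-1,1]$, Bernstein's inequality gives, with probability at least $1-2e^{-\xi}$,
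$$|\langle W,G\rangle|\le\sqrt{\frac{2\xi}\rho\sum_{ij}x_{ij}G_{ij}^2}+\frac\xi\rho.\tag{4.3}$$
The factor $x_{ij}$ is where the absence of false positives is used.

**Proposition 4.3.2.** *Fix $t,\omega\ge1$ and $z\ge\omega\ell\mu$. With probability $1-O(N^{-3})$, all $z$-accurate $\omega$-frames simultaneously satisfy*
$$\Delta(D/\rho-X^*)\le C_1\lambda\ell\sqrt{t\omega\ell z\mu}.$$

*Proof.* Fix a frame and a type. Call a test *scalar* if its vectors are one-dimensional.

Grothendieck's inequality (see [23]) states that the maximum of $\sum c_{kl}\,u_k\cdot v_l$ over unit vectors is at most twice its maximum over signs $u_k,v_l\in\{\pm1\}$. Given a test, apply this to the coefficients $W_{ij}|u_{qi}||v_{qj}|$, for $(i,j)\in R_q$. The constraints involve only lengths, so the numbers $\pm|u_{qi}|$ and $\pm|v_{qj}|$ define a scalar test of the same type. Restricting to scalar tests thus loses at most a factor two.

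The admissible scalars $(u_{qi})$ and $(v_{qj})$ range over two symmetric convex bodies of total dimension at most $\omega N$. A body of dimension $k$ has a $1/4$-net, in its own norm, with at most $9^k$ points. The maximum absolute value of a bilinear form on the two bodies is at most twice that on the nets. By Lemma 4.1.1, it suffices to control at most
$$(ed)^{\omega N}(\ell+2)\,9^{\omega N}\le e^{4\omega\ell N}$$
fixed scalar tests, over all frames and types.

For a scalar test of type $a\neq *$, (4.2) gives
$$\sum_{ij}G_{ij}^2\le\sum_{q\ge1}\Big(\sum_iu_{qi}^2\Big)\Big(\sum_jv_{qj}^2\Big)\le2tz .$$
For type $*$ we have $\sum x_{ij}G_{ij}^2\le|X\cap R_0|\le z+2\mu\le2tz$. Apply (4.3) with $\xi=5\omega\ell N$, so that $\xi/\rho=5\omega\ell\mu$. With probability at least $1-2e^{-N}$, every test of every $z$-accurate frame satisfies
$$\langle W,G\rangle\le4\big(\sqrt{20\,t\omega\ell z\mu}+5\omega\ell\mu\big)\le40\sqrt{t\omega\ell z\mu}.$$

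Next apply (4.3) to $G=J$ with $\xi=3\ln N$. We have $mn/\rho=\mu^2d/N$, and $d\ln N/N\le\ln d$ because $4\le d\le N$. Hence, with probability at least $1-2N^{-3}$,
$$|\langle W,J\rangle|\le\mu(\sqrt{6\ell}+3)\le4\ell\mu.\tag{4.4}$$
These estimates bound $\Delta(W)$. Adding $\Delta(X-X^*)\le2C\lambda\ell\mu$ completes the proof. □

## 4.4 The complete algorithm

Given a frame and $z$, the procedure FIT finds $Z\in[0,1]^{m\times n}$ that minimizes $\Delta(Z-D/\rho)$ up to an additive error $\mu$. It then rounds each entry of $Z$ to the nearest bit.

The tests and their constraints are linear in the Gram matrix of the vectors. Each maximum in $\Delta$ is therefore a semidefinite program of polynomial size, which is bounded and strictly feasible once the vanishing vectors are omitted. So $\Delta$ is a Lipschitz convex function that can be evaluated to any accuracy, and the ellipsoid method [27] implements FIT in polynomial time.

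**Lemma 4.4.1.** *Under the hypotheses of Proposition 4.3.1 and on the event of Proposition 4.3.2, the output $M'$ of FIT satisfies*
$$\|M'-X^*\|\le C_2\lambda\ell\sqrt{t\omega\ell z\mu}.$$

*Proof.* Rounding at most doubles the distance to a binary matrix, and $X^*$ is feasible in the minimization. Thus
$$\|M'-X^*\|\le2\|Z-X^*\|\le2\Delta(Z-X^*)\le4\Delta(D/\rho-X^*)+2\mu.\qquad\square$$

Set $\omega=48\lambda\ell^2$ and $E_*=8C_2^2t^2\lambda^2\omega^2\ell^3\mu$.

```
Algorithm 2: RECOVER
Input: Mutation matrix D, parameters ρ, t, λ.
Output: Estimate of X.
1  M ← zero matrix;  E ← mn;
2  while E ≥ E_* do
3      L ← COVER(M, E);
4      M ← FIT with frame L and z = 2tωE;
5      E ← E/2;
6  return M;
```

*Proof of Theorem 1.2.2.* There are at most $\ell$ iterations, each taking time $N^{O(t)}$. The values of $z$ do not depend on the data, and all are at least $\omega\ell\mu$. With probability $1-O(N^{-2})$, the event of Proposition 4.3.2 holds for all of them. That event covers every accurate frame, so the dependence of the frames on $D$ is harmless.

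We claim that $\|M-X^*\|\le E$ whenever line 2 is reached. This holds initially. If it holds at the start of an iteration, the frame is $z$-accurate by Proposition 4.2.1. Lemma 4.4.1 then bounds the new error by
$$C_2\,t\lambda\omega\ell\sqrt{2\ell E\mu}=\tfrac12\sqrt{E\,E_*}\le E/2 .$$
At termination $\|M-X\|\le E_*+2\mu\le Ct^2\lambda^4\ell^7\mu$. □

Without a bound on the breadth, a single round is still available.

**Proposition 4.4.2.** *Whatever the breadth of $X^*$, a polynomial-time algorithm achieves $\|\hat X-X\|\le C\lambda\ell^{3/2}mn/\sqrt d$ with probability $1-O(N^{-3})$.*

*Proof.* Apply Lemma 4.4.1 to the empty frame, with $t=\omega=1$ and $z=mn$. □

## 4.5 Exhaustive search and unknown noise strength

Let $\mathcal U_\omega$ be the set of unions of $\omega$-frames. For $\rho_0\in[\rho/2,\rho]$, define
$$\operatorname{cost}(U)=|U|+\frac4{\rho_0}\,|D\setminus U| .$$

**Lemma 4.5.1.** *With probability at least $1-2e^{-N}$, every $U\in\mathcal U_\omega$ satisfies*
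$$\|U-X\|-C\omega\ell\mu\le\operatorname{cost}(U)-|X|\le11\|U-X\|+C\omega\ell\mu .$$

*Proof.* Apply (4.3) to $G=J-U$ with $\xi=5\omega\ell N$, and take a union bound using Lemma 4.1.1. We get
$$\big|\,|D\setminus U|/\rho-|X\setminus U|\,\big|\le\tfrac12|X\setminus U|+10\,\omega\ell\mu .$$
Now use $|U|-|X|=|U\setminus X|-|X\setminus U|$ and $4\le4\rho/\rho_0\le8$. □

**Corollary 4.5.1.1.** *With probability at least $1-2e^{-N}$, a minimizer $\hat X$ of the cost over $\mathcal U_{2\lambda}$ satisfies $\|\hat X-X\|\le C\lambda\ell\mu$.*

*Proof.* In a tiling of $X^*$ of load at most $\lambda$, the tiles meeting the size conditions form a $2\lambda$-frame. By (4.1), its union is within $(2\lambda+2)\mu$ of $X$. Compare the minimizer with this union. □

**Remark.** Suppose that only some $\rho_0\in[\rho/2,\rho]$ is known. Define $d,\mu,\ell$ through $\rho_0$, again with $d\ge4$. The estimates above remain valid, since they only need $1/\rho\le\mu/N$.

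Run Algorithm 2 with $D/\hat\rho$ in place of $D/\rho$, for each $\hat\rho=\rho_0(1+k/d)$ with $0\le k\le\lceil d\rceil$. For one of these values, (4.4) gives
$$\|D/\hat\rho-D/\rho\|\le\frac{|D|}{\rho d}\le5\mu,$$
which only changes the constant $C_1$. Apply Algorithm 1 with $E=E_*$ to each output. Among the results that are $\omega$-frames, keep the union of least cost. By Proposition 4.2.1 and Lemma 4.5.1, the bound of Theorem 1.2.2 grows by a factor $O(t\lambda\ell^2)$.

For Proposition 4.4.2 the selection is simpler. Assign each entry at random to one of two halves, and compute the estimates from the reads in the first half, trying each value $\hat\rho/2$. Select among them by the cost on the second half, again with $\rho_0/2$ in place of $\rho_0$. Given the first set of reads, each remaining one of $X$ appears in the second set independently, with probability $\rho/(2-\rho)\in[\rho/2,\rho]$. Add the first set of reads to every estimate, which can only reduce its error. The proof of Lemma 4.5.1 then applies, with other constants, to these $O(d)$ matrices.

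# Chapter 5. Statistical and computational barriers

We now show that the exponents of Chapter 4 are the right ones. Section 5.1 treats arbitrary algorithms and Section 5.2 efficient ones. Section 5.3 assembles the dichotomy.

## 5.1 The statistical barrier

**Proposition 5.1.1.** *Let a hereditary family contain a $2\times2$ matrix with an odd number of ones. If an algorithm has error $\varepsilon(d)$ on it, then $\varepsilon(d)\ge1/(160d)$.*

*Proof.* Fix $d$, let $m=n\to\infty$, and put $\rho=2d/n$ and $g=\lfloor1/\rho\rfloor$. One row of the $2\times2$ matrix is constant and the other is not. Take $g$ copies of the latter, called special, and $n-g$ copies of the former. Draw each of the $n$ columns independently and uniformly from the two available columns.

Call a column blank if it has no reads in the special rows. With probability $1-o(1)$, at least $n/3$ columns are blank. Given $D$, the columns are independent. Since $(1-\rho)^g\ge1/4$ for $\rho\le1/2$, a blank column has ones in the special rows with conditional probability between $1/5$ and $1/2$.

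Whatever the estimate, each blank column therefore contributes at least $g/2$ errors with probability at least $1/5$. With probability $1-o(1)$, the total error is at least $(n/20)(g/2)\ge n^2/(160d)$. □

**Remark.** Tileability cannot be dropped from part 2 of Theorem 1.2.1. The hereditary family generated by matrices without a $2\times2$ tile has breadth at most three. Obtain $X$ by keeping each incidence of a projective plane with $n$ points with probability $1/2$, and take $\rho=1/2$, so that $d=n/4$. Given $D$, each of the $\Theta(n^{3/2})$ unread incidences is independently a one with probability $1/3$. Every algorithm thus errs on a fraction $\Omega(d^{-1/2})$ of the entries.

## 5.2 The computational barrier

In the *planted coloring* model, each of $\nu$ vertices ($\nu$ even) receives one of $t$ colors, independently and uniformly. Each pair of differently colored vertices is then joined independently with probability $\theta/\nu$. In the *null* model, each pair is joined independently with probability $(1-1/t)\theta/\nu$.

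**Conjecture 5.2.1** (Planted coloring). *There are $\kappa>0$ and $t_0\ge3$ such that, for all fixed $t\ge t_0$ and $0<\theta\le\kappa t^2$, no randomized polynomial-time algorithm distinguishes the two models with error probability $o(1)$ as $\nu\to\infty$.*

This is a weak form of the Kesten–Stigum prediction of [28], which asserts hardness for all $\theta<t(t-1)$. Evidence from low-degree polynomials is given in [29].

A *$t$-coloring matrix* has rows and columns labeled by $t$ colors, and an entry is one exactly when its two labels differ.

**Proposition 5.2.2.** *Assume Conjecture 5.2.1. Fix a rational $d\ge4$ and let $t=\max\{t_0,\lceil\sqrt{8d/\kappa}\rceil\}$. No polynomial-time algorithm recovers all $s\times s$ $t$-coloring matrices at coverage $d$ with at most $s^2/(8t)$ errors and probability $1-o(1)$.*

*Proof.* Suppose that such an algorithm exists. We distinguish the two models for $\theta=8d$ and $\nu=2s$.

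Let the first $s$ vertices be the rows and the others the columns. Assign each edge between the two sides to one of two matrices $D,D'$ by a fair coin. Run the algorithm on $D$ with $\rho=\theta/(2\nu)=2d/s$, stopping it at its time bound. Let $H$ be the set of entries where both $\hat X$ and $D$ vanish. Answer "planted" if
$$|H|\ge\frac{s^2}{2t}\qquad\text{and}\qquad|D'\cap H|\le\frac{\rho|H|}2 .$$
The first condition implies $\rho|H|\ge ds/t\to\infty$.

In the null model, condition on $D$ and on the coins of the algorithm. The entries of $D'$ in $H$ are independent, with mean at least $(1-1/t)\rho\ge2\rho/3$. By Chebyshev's inequality, the answer is "planted" with probability $o(1)$.

In the planted model, $D$ is a $t$-coloring matrix $X$ under destructive noise, at coverage $d$. With probability $1-o(1)$, $X$ has $(1+o(1))s^2/t$ zeros and $\|\hat X-X\|\le s^2/(8t)$. Since $D$ vanishes on the zeros of $X$, we then have $|H|\ge3s^2/(4t)$ and $|H\cap X|\le|H|/6$. Given $X$, $D$ and the coins, $|D'\cap H|$ is a sum of independent indicators with mean at most $\rho|H|/(6(1-\rho))$. Hence the answer is "planted" with probability $1-o(1)$, which contradicts the conjecture. □

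**Remark.** A $t$-coloring matrix has breadth at most $t$. Its load is at most $\lceil\log_2t\rceil$, as one sees by using two tiles for each bit of the labels. Under the conjecture, the factor $t^2$ in Theorem 1.2.2 therefore cannot be replaced by $t^{1-c}$ for any $c>0$.

## 5.3 Proof of the dichotomy

*Proof of Theorem 1.2.1.* By Lemma 2.2.2, every $X\in\mathcal F$ is within $2\mu$ of some $X^*\in\mathcal F$ of load at most $\lambda=\lceil c'd^{\eta/5}\rceil$, where $c'$ depends only on $\mathcal F$ and $\eta$. Part 1 follows from Corollary 4.5.1.1 and Proposition 5.1.1.

If the number of closed itemsets is polynomially bounded, then the breadth of $\mathcal F$ is bounded, by Proposition 2.1.1 and heredity. Theorem 1.2.2 gives part 2.

Otherwise the breadth is unbounded, so $\mathcal F$ contains all $t$-coloring matrices for every $t$. Propositions 4.4.2 and 5.2.2 give part 3. □

If the load in $\mathcal F$ is polylogarithmic in $N$, the same proof replaces $d^\eta$ by a power of $\log d$. Table 5.1 lists the outcome for the families of Proposition 2.2.1.

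| Family (parameters fixed) | Unlimited time | Polynomial time |
|---|---|---|
| Phylogenies with at most $k$ gains per mutation and no losses | $1/d$ | $1/d$ |
| $k$-event phylogenies with all losses on $h$ edges | $1/d$ | $1/d$ |
| Overlapping itemsets of load at most $\lambda$ | $1/d$ | $1/d$ |
| Points and boxes in $\mathbb R^k$ | $1/d$ | $1/d$ |
| Phylogenies with one gain and at most one loss per mutation | $1/d$ | $1/\sqrt d$ |

Table 5.1: Optimal worst-case error, up to powers of $\log d$. The lower bound $1/\sqrt d$ assumes Conjecture 5.2.1.

# Chapter 6. Conclusions

For hereditary tileable families, we proved that polynomially many closed itemsets allow recovery in polynomial time at essentially the rate $1/d$. Assuming the planted coloring conjecture, in every other such family the best efficient rate is essentially $1/\sqrt d$. For tumors, the computational barrier comes from losses spread over many branches. The number of clones and the overlap between their mutations do not create it.

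These results have limits. They concern the worst-case fraction of wrong entries, so a rare clone may be missed. The constants and logarithmic factors are large, and we have not tested the algorithms on data. The results also say nothing when $d<4$. This includes the experiment of [1] with about 45 cells and $\rho\approx0.02$, where cells can be clustered although many mutations are never read.

Two questions seem natural for future work. The cost of breadth lies between $t$ and $t^2$, up to logarithms and under the conjecture, and its exact order is open. It is also open which families outside the tileable ones can be recovered efficiently at their statistical rate.
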